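\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{^{\top}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dil}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}

\title{\bf The Exact Threshold for Robust Rank Estimation\\ in Noisy Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strong must a low-rank signal be for its rank to be recoverable when any entry of the data matrix may be an outlier? We answer this question, with the exact constant, for an $n\times p$ matrix whose entries are contaminated independently with probability $\epsilon$, each by its own arbitrary distribution. The smallest nonzero singular value must exceed $(np)^{1/4}\vartheta(\epsilon(np)^{1/4})$ times the noise scale, where $\vartheta$ is an explicit function determined by the noise density. It has two branches, governed by Huber's clipped score and by the sign score. Below the threshold no estimator is uniformly consistent. Above it, a polynomial-time combination of screening and cross-validation is uniformly consistent, with unknown noise scale, growing rank and unbounded condition number. This also gives the exact breakdown point of rank estimation at each signal strength. Finally, we find the threshold of the penalized criterion built on any single score, and show that at some contamination levels every such criterion is suboptimal.
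\end{abstract}

\noindent{\it Keywords:} Robust Principal Component Analysis, Model Selection, Cellwise Contamination, Phase Transition.

\section{Introduction}\label{sec:intro}

Most uses of the singular value decomposition (SVD) begin with a choice of rank. For clean data the limits of this choice are well understood. In an $n\times p$ matrix with standard normal noise, a component is reliably detected when its singular value exceeds $(np)^{1/4}$, and in the worst case it cannot be detected below that level. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition.

Outliers can both weaken a true component and create a false one. \citet{roy2025} proposed a criterion, DICMR, which is designed to resist them. They show that it prefers rank one to rank zero when the signal dominates the noise, and they give a bound on its overestimation probability which does not tend to zero. They also observe that the usual breakdown point says little about a rank estimator, and suggest combining a quick criterion with cross-validation as future work. Their study raises a basic question: for which signal strengths and contamination levels can the rank be recovered at all?

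This paper gives the exact answer. The critical contamination rate is of order $(np)^{-1/4}$, and at this rate the BBP threshold is replaced by a curve with two branches. On the first, the outliers hide a component in the noise. On the second, they make a true component indistinguishable from a false one. The effect is large: for a $1000\times1000$ matrix with normal noise, our formula says that a contamination rate of $0.73\%$ raises the threshold by $39\%$. A hybrid of the kind suggested by \citet{roy2025} attains the whole curve, provided that its two stages use different score functions.

\subsection{Mathematical Description of the Problem}

We observe $X=L+S+\sigma Z$, where $L$ has low rank, the entries of $Z$ are i.i.d.\ with a known density $f$, and $S$ contains the outliers. Precisely, the entries of $X$ are independent and
\begin{equation}\label{eq:model}
X_{ij}\sim(1-\epsilon)\,\mathrm{Law}(L_{ij}+\sigma Z_{ij})+\epsilon K_{ij}.
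\end{equation}
The distributions $K_{ij}$ are unknown and arbitrary. They may differ between cells and may depend on $L$. This is the contamination model in Section 4.2 of \citet{roy2025}, and a form of the cellwise model of \citet{alqallaf2009}. The aim is to estimate $r=\rank(L)$, given the upper bound $\epsilon$ on the contamination rate.

\begin{assumption}\label{ass:f}
The density $f$ is positive, even, nonincreasing on $[0,\infty)$ and twice continuously differentiable. The function $\ell=-f'/f$ is Lipschitz, and $\int|x|^{1/2}f$ and $\int(1+|x|)|f''|$ are finite.
\end{assumption}

The normal, logistic and Cauchy densities all qualify. Inside an expectation, $Z$ denotes a single variable with density $f$. The Fisher information $\mathcal I=\E\ell(Z)^2$ is finite, since $\ell^2f=f''+\ell'f$.

We write $\lambda_j(A)$ for the $j$-th largest singular value of $A$, and $\norm A$, $\norm A_F$, $\norm A_{\max}$ for the operator, Frobenius and entrywise maximum norms. Fix any constant $D\ge2$ and put $\mu=(\log n)^D$. Throughout the paper Assumption~\ref{ass:f} holds and
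\begin{equation}\label{eq:regime}
n/p\to c\in(0,\infty),\qquad 0\le\epsilon=\epsilon_n\le n^{-1/D},\qquad N=(np)^{1/4},\qquad \kappa=\epsilon N .
\end{equation}
Let $\mathcal P_n(\epsilon)$ be the class of models \eqref{eq:model} in which $n^{-D}\le\sigma\le n^D$, $\norm L_{\max}\le n^D$, and the projections $\Pi_1,\Pi_2$ onto the column and row spaces of $L$ satisfy
\begin{equation}\label{eq:incoh}
\max_i(\Pi_1)_{ii}\le\mu/n,\qquad \max_j(\Pi_2)_{jj}\le\mu/p .
\end{equation}
This is the usual incoherence condition \citep{candes2011}, and it implies $r\le\mu$. Let $\mathcal P_n(\epsilon,\lambda)$ be the subclass in which $L=0$ or $\lambda_r(L)\ge\sigma\lambda$. An estimator $\widehat r$ is \emph{consistent} on a class if $\Prob(\widehat r\ne r)\to0$ uniformly over it. We seek the smallest $\lambda$ for which a consistent estimator exists on $\mathcal P_n(\epsilon,\lambda)$.

\subsection{Organization of the paper}

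Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} defines the threshold and the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:normal} evaluates them for normal errors. The proofs are collected in the Appendix.

\section{Existing Literature}\label{sec:lit}

\subsection{Penalization Methods}

Penalized least squares criteria for the rank \citep{bai2002,bunea2011} amount to counting the singular values above a cut-off. Their limits are described by the BBP transition \citep{baik2005,benaych2012}, and \citet{elalaoui2018} give matching detection lower bounds for normal noise. For other noise densities, applying $\ell$ to each entry moves the threshold to $N\mathcal I^{-1/2}$ \citep{lesieur2015,perry2018,montanari2018}. \citet{jung2023} treat several components and rank estimation, and \citet{feldman2023} treats general transformations, including truncation. These are the closest results with sharp constants. They assume identically distributed errors and a signal whose entries are all small relative to the noise. Model \eqref{eq:model} requires neither. Robust criteria, such as DICMR or the Huber-loss method of \citet{he2023}, have been analysed for signals far above the threshold.

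\subsection{Cross-Validation Approaches}

\citet{wold1978} holds out scattered cells, whereas \citet{gabriel2002} and \citet{owen2009} predict a held-out block through a truncated generalized inverse. We use Wold's holdout pattern, and our pilot estimator is modelled on Gabriel's formula. Our validation statistic is not a prediction error. It multiplies independent folds to estimate a power of their common mean, an idea related to the moment estimators of \citet{kong2017}.

\subsection{Other Approaches}

The literature on noisy robust PCA bounds the error in estimating $L$ up to constants or logarithms \citep{agarwal2012,klopp2017,chen2021}. For example, the main theorem of \citet{chen2021} assumes outliers with random signs and $\lambda_r(L)$ at least of order $\sigma\sqrt{n\log n}$. \citet{ding2023} reach the spectral threshold in $\mathbb Z_2$ synchronization when a small enough fraction of rows and columns is corrupted, and \citet{ivkov2026} make message passing robust to a corrupted principal minor. Their adversaries may inspect the data, but their results do not give the exact threshold as a function of the contamination level. We know of no earlier result that does so for cellwise outliers.

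We also draw on classical robust statistics, namely least favourable pairs \citep{huber1965}, optimal bounded influence functions \citep{hampel1974}, one-step estimators \citep{bickel1975} and shrinking neighbourhoods \citep{rieder1994}. The decreasing clipping levels of our pilot resemble the thresholds of \citet{netrapalli2014}.

\section{A Screening and Validation Criterion for Matrix Rank}\label{sec:method}

Call $\psi$ a \emph{score} if it is odd, bounded and measurable, with $\E[\ell(Z)\psi(Z)]=1$. This normalization makes $\E\psi(u+Z)\approx u$ for small $u$. Write $\norm\psi_2^2=\E\psi(Z)^2$.

The following heuristic motivates the threshold. Take $\sigma=1$, consider a component with singular value $\theta N$, and apply $\psi$ to every entry. The noise hides singular values below $N\norm\psi_2$, and the outliers add a bias of norm up to $N\kappa\norm\psi_\infty$. The component is sure to be visible if $\theta>\norm\psi_2+\kappa\norm\psi_\infty$. It is sure to be larger than any false component if $\theta>2\kappa\norm\psi_\infty$. We optimize the two requirements \emph{separately}:
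\begin{equation}\label{eq:theta}
\vartheta_1(\kappa)=\inf_\psi\{\norm\psi_2+\kappa\norm\psi_\infty\},\qquad
\vartheta_2(\kappa)=\inf_\psi2\kappa\norm\psi_\infty,\qquad
\vartheta=\max\{\vartheta_1,\vartheta_2\}.
\end{equation}
The threshold will be $\lambda_*=N\vartheta(\kappa)$.

Both infima are classical. Since $1\le\norm\psi_\infty\E|\ell(Z)|=2f(0)\norm\psi_\infty$, the sign score $\psi_S=\mathrm{sign}/(2f(0))$ has the smallest supremum norm. Next let $[x]_k=\max\{-k,\min\{x,k\}\}$ and
\[
s_k^2=\E[\ell(Z)]_k^2,\qquad e_k=\E(|\ell(Z)|-k)_+ .
\]
For $\kappa>0$ the equation $e_k=\kappa s_k$ has a unique root $k=k(\kappa)>0$, which decreases in $\kappa$. For this $k$, every score satisfies
\[
1=\E\big([\ell]_k\psi\big)+\E\big((\ell-[\ell]_k)\psi\big)\le s_k\big(\norm\psi_2+\kappa\norm\psi_\infty\big).
\]
Up to null sets, equality holds exactly for Huber's score $\psi_\kappa=[\ell]_k/(s_k^2+ke_k)$. Hence
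\begin{equation}\label{eq:explicit}
\vartheta(\kappa)=\max\Big\{\frac1{s_{k(\kappa)}},\ \frac{\kappa}{f(0)}\Big\},\qquad \vartheta(0)=\mathcal I^{-1/2}.
\end{equation}
The function $\vartheta$ is continuous and strictly increasing. Taking $\psi=\psi_S$ in \eqref{eq:theta} gives $\vartheta_1(\kappa)\le(1+\kappa)/(2f(0))$, so $\vartheta=\vartheta_2$ for $\kappa\ge1$.

We now define the estimator. First increase $\epsilon$, if necessary, so that $\kappa\ge1/\log n$. This enlarges the model and changes $\lambda_*$ by a factor $1+o(1)$. Put $\psi_H=\psi_{\min\{\kappa,1\}}$. Then
\begin{equation}\label{eq:psiH}
\norm{\psi_H}_2+\kappa\norm{\psi_H}_\infty\le\vartheta(\kappa),
\end{equation}
because for $\kappa>1$ the left side is at most $\kappa\vartheta_1(1)\le\kappa/f(0)$. Set
\[
\omega=\exp\{(\log n)^{1/3}\},\quad \rho=\epsilon+n^{-1/2},\quad m=\lceil\sqrt{\log n}\,\rceil,\quad T=\lceil(2D+1)\log_2n\rceil .
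\]
Assign each cell independently to one of $3T+1+2m$ \emph{small folds}, with probability $1/\omega$ each, or else to the \emph{main fold}, which has probability $1-o(1)$. The \emph{weight matrix} $W$ of a fold is its indicator matrix divided by its probability. Each fold is used once, and $\circ$ denotes the entrywise product.

\medskip\noindent\textbf{Step 1 (pilot and scale).}
Let $A_t=2^{-t}n^{D+1}$, $d_t=\omega^2\rho A_t$ and $\widehat L_0=0$. For $t=0,\dots,T-1$, take three new small folds and compute
\begin{equation}\label{eq:pilot}
V_a=\widehat L_t+W_a\circ[X-\widehat L_t]_{A_t}\quad(a=1,2,3),\qquad \widehat L_{t+1}=V_2QV_3 .
\end{equation}
Here $Q$ is the Moore--Penrose inverse of $V_1$ after its singular values below $\tau_t=nd_t\omega^{-1/3}$ have been set to zero. On one further small fold compute
\[
\widehat\sigma=\min_{0\le t\le T}\ \med_{ij}\big|X_{ij}-(\widehat L_t)_{ij}\big|\Big/\med|Z| .
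\]
Let $\widehat L=\widehat L_t$ for the largest $t\le T$ with $A_t\ge2\omega\widehat\sigma$. (If there is none, or if $\widehat\sigma=0$, return rank zero.) Obtain $\widetilde L$ from $\widehat L$ by lowering every singular value above $\omega^8\widehat\sigma\lambda_*$ to that level. For a score $\psi$ and an unused fold, define the pseudo-observations
\begin{equation}\label{eq:pseudo}
Y_\psi(W)=\frac1{\lambda_*}\Big\{\frac{\widetilde L}{\widehat\sigma}+W\circ\psi\Big(\frac{X-\widehat L}{\widehat\sigma}\Big)\Big\}.
\end{equation}
The score is applied to residuals because a nonlinear function of a strong component would itself create false components.

\medskip\noindent\textbf{Step 2 (screening).}
Let $W_0$ be the weight matrix of the main fold. Let the columns of $\widehat U$ be the $\lceil2\mu\rceil$ leading left singular vectors of $Y_{\psi_H}(W_0)$.

\medskip\noindent\textbf{Step 3 (validation).}
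Let $Y_1,\dots,Y_{2m}$ be the matrices $Y_{\psi_S}(W)$ of the remaining small folds, and put
\begin{equation}\label{eq:rhat}
\widehat C=\widehat U\tr Y_1Y_2\tr\cdots Y_{2m-1}Y_{2m}\tr\widehat U,\qquad
\widehat r=\#\{j:\lambda_j(\widehat C)>2\cdot4^{-m}\}.
\end{equation}

The procedure uses $O(\log n)$ SVDs and matrix products. Its key feature is that a component may be invisible in the spectrum of the sign-transformed data and still be measurable along directions found with Huber's score.

\section{Theoretical Studies}\label{sec:theory}

\subsection{Selection Consistency}

The first theorem shows that $\widehat r$ does not overestimate, whatever the signal strength, and that it is exact above $\lambda_*$.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:f} and \eqref{eq:regime}, for every fixed $\eta>0$ the estimator \eqref{eq:rhat} satisfies
\[
\sup_{\mathcal P_n(\epsilon)}\Prob(\widehat r>r)\to0
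\qquad\text{and}\qquad
\sup_{\mathcal P_n(\epsilon,(1+\eta)\lambda_*)}\Prob(\widehat r\ne r)\to0 .
\]
\end{theorem}

It is not obvious that the two requirements in \eqref{eq:theta} can be met with different scores. The outliers could try to rotate the directions found in Step 2 away from those that pass Step 3. Lemma~\ref{lem:half}, a deterministic inequality for singular subspaces, shows that they cannot do so once the signal exceeds both branches of $\vartheta$.

The next theorem shows that no estimator does better, whatever its computational cost.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:f} and \eqref{eq:regime}, for every fixed $\eta\in(0,1)$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde r}\ \sup_{\mathcal P_n(\epsilon,(1-\eta)\lambda_*)}\Prob(\widetilde r\ne r)>0,
\]
where the infimum is over all possibly randomized estimators. This remains true if it is known that $\sigma=1$ and $r\le1$.
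\end{theorem}

Thus $\lambda_*=(np)^{1/4}\vartheta(\epsilon(np)^{1/4})$ is the exact threshold. When $\epsilon=o((np)^{-1/4})$ it equals the clean threshold $N\mathcal I^{-1/2}$ to first order. When $\epsilon\ge(np)^{-1/4}$ it equals $\epsilon\sqrt{np}/f(0)$.

\subsection{Robustness}

A breakdown point for the rank becomes informative once the signal strength is fixed. We define it as the contamination rate at which consistent estimation ceases to be possible. Inverting \eqref{eq:explicit} in Theorems~\ref{thm:upper} and~\ref{thm:lower} gives its value.

\begin{corollary}\label{cor:breakdown}
Fix $\theta>\mathcal I^{-1/2}$, let $k$ solve $s_k=1/\theta$, and put $\kappa_*(\theta)=\theta\min\{e_k,f(0)\}$. For fixed $\kappa$, a consistent estimator on $\mathcal P_n(\kappa/N,\theta N)$ exists if $\kappa<\kappa_*(\theta)$ and does not exist if $\kappa>\kappa_*(\theta)$.
\end{corollary}

At signal strength $\theta N\sigma$, the rank therefore withstands about $\kappa_*(\theta)(np)^{3/4}$ outlying cells.

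\subsection{Comparison with Penalized Criteria}

A simpler estimator omits validation. For a score $\psi$ and a constant $z$, let $\widehat r_{\psi,z}$ be the smallest minimizer over $j\ge0$ of
\begin{equation}\label{eq:pen}
\sum_{i>j}\lambda_i\big(Y_\psi(W_0)\big)^2+jz^2 ,
\end{equation}
that is, the number of singular values above $z$. We consider cut-offs above the limiting edge of the noise spectrum, $\zeta_0=(c^{1/4}+c^{-1/4})\norm\psi_2/\vartheta(\kappa)$.

\begin{theorem}\label{thm:pen}
Fix $\kappa,\theta>0$, let $\epsilon=\kappa/N$, and let $\psi$ be a fixed Lipschitz score or the sign score. Put
\[
\vartheta_\psi(\kappa)=\max\big\{\norm\psi_2+\kappa\norm\psi_\infty,\ 2\kappa\norm\psi_\infty\big\}.
\]
If $\theta>\vartheta_\psi(\kappa)$, then $\widehat r_{\psi,z}$ is consistent on $\mathcal P_n(\epsilon,\theta N)$ for some constant $z>\zeta_0$. If $\theta<\vartheta_\psi(\kappa)$, it is consistent for no constant $z>\zeta_0$.
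\end{theorem}

The best penalized criterion thus minimizes a maximum over the two requirements, while the true threshold is the maximum of their separate minima.

\section{The Case of Normal Errors}\label{sec:normal}

For the standard normal density $\phi$, with distribution function $\Phi$, we have
\[
e_k=2\phi(k)-2k(1-\Phi(k)),\qquad s_k^2=2\Phi(k)-1-ke_k,\qquad \vartheta_2(\kappa)=\sqrt{2\pi}\,\kappa .
\]
The branches meet where $e_k=\phi(0)$, which is at $\kappa_c\approx0.936$. Table~\ref{tab:normal} lists some values. For comparison, the contamination rates $0.05$, $0.1$ and $0.2$ in the $50\times40$ simulations of \citet{roy2025} correspond to $\kappa\approx0.33$, $0.67$ and $1.34$.

\begin{table}[htbp]
\centering
\caption{The threshold for normal errors. Beyond the last column, $\vartheta(\kappa)=\sqrt{2\pi}\,\kappa$.}
\label{tab:normal}
\begin{tabular}{lrrrrrr}
\toprule
Contamination $\kappa$ & $0$ & $0.018$ & $0.066$ & $0.232$ & $0.443$ & $0.936$\\
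Clipping point $k(\kappa)$ & $\infty$ & $2$ & $1.5$ & $1$ & $0.75$ & $0.495$\\
Threshold $\vartheta(\kappa)$ & $1$ & $1.042$ & $1.133$ & $1.392$ & $1.690$ & $2.345$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:normal}
Let $f=\phi$. The equation $s_k^2=ke_k$ has a unique positive root $k_0$. Put $\kappa_0=s_{k_0}/k_0\approx0.854$. Then $\vartheta_\psi(\kappa)=\vartheta(\kappa)$ holds for $\psi=\psi_\kappa$ if $0<\kappa\le\kappa_0$, and for $\psi=\psi_S$ if $\kappa\ge1$. If $\kappa_0<\kappa<1$, then $\inf_\psi\vartheta_\psi(\kappa)>\vartheta(\kappa)$.
\end{corollary}

So the optimality of entrywise transformed PCA, which holds for identically distributed noise, fails near the point where the branches meet. The loss is numerically small, about one per cent at $\kappa_c$, and outside this window the simple criterion \eqref{eq:pen} is exactly optimal.

The choice of score matters more. The density power divergence behind DICMR has score $(1+\alpha)^{3/2}xe^{-\alpha x^2/2}$, for which
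\[
\norm\psi_2=(1+\alpha)^{3/2}(1+2\alpha)^{-3/4},\qquad \norm\psi_\infty=(1+\alpha)^{3/2}(e\alpha)^{-1/2}.
\]
The latter is smallest at $\alpha=1/2$, where it is about $1.576$, against $1.253$ for the sign score. For $\kappa\ge\kappa_c$, criterion \eqref{eq:pen} with this score therefore needs a signal at least $25\%$ above the threshold, for every $\alpha>0$.

\section{Conclusion}

Under cellwise contamination, the rank of an incoherent matrix can be recovered above $\sigma(np)^{1/4}\vartheta(\epsilon(np)^{1/4})$ and, in the worst case, not below it. Screening with Huber's score and validating with the sign score attains this threshold in polynomial time.

The results are asymptotic. The tuning sequences were chosen to keep the proofs short, and we make no claim about their finite-sample performance. We have also assumed that the shape $f$ of the noise is known, that $\epsilon$ decays at some polynomial rate, and that the cells are contaminated independently. The exact threshold against an adversary who first inspects the whole matrix is a natural next question.

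\appendix
\section{Appendix: Proofs of the Results}

\subsection{Preliminaries}

All bounds are uniform over $\mathcal P_n(\epsilon)$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for a constant $C$ and all large $n$. An event holds \emph{with high probability} (w.h.p.) if its complement has probability $O(n^{-C})$ for every $C$. Every positive power of $\omega$ dominates every power of $\log n$, while $\omega^{Cm}=n^{o(1)}$. Since $\vartheta(\kappa)\asymp1+\kappa$, we have $\lambda_*\asymp\rho n$.

Besides Hoeffding's inequality we use two concentration results.
\begin{itemize}
\item Bernstein's inequality \citep{tropp2012}. If an $n\times p$ matrix has independent centred entries bounded by $A$, and their variances sum to at most $v$ in each row and column, then its norm is $\lesssim\sqrt v+A$ w.h.p.
\item Talagrand's inequality \citep{talagrand1996}. A convex $1$-Lipschitz function of independent variables bounded by $A$ differs from its mean by $\lesssim A$ w.h.p.
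\end{itemize}

Because $\ell$ is Lipschitz, uniformly in $x$ and $t$,
\begin{equation}\label{eq:ratio}
f(x-t)/f(x)=\exp\{t\ell(x)+O(t^2)\}.
\end{equation}
Integrating against $f$ shows that $\ell(Z)$ is sub-Gaussian. In Lemmas~\ref{lem:reduce} and~\ref{lem:bbp}, $\psi$ is $\psi_H$, $\psi_S$ or a fixed Lipschitz score. In each case $\norm\psi_\infty=O(\log n)$ and $\psi(Z)$ is sub-Gaussian uniformly in $n$. The Lipschitz constant of $\psi_H$ is bounded.

Finally, condition on the locations and entries of some of the small folds, of total probability $\pi\lesssim1/\omega$. The cells remain independent. The weight matrix of any other fold has conditional mean $\overline W$, which is $0$ on the used cells and $1/(1-\pi)$ elsewhere. W.h.p.\ every row and column has $\lesssim n/\omega$ cells in small folds, and then
\begin{equation}\label{eq:fold}
\text{every row and column of }\overline W-\one\one\tr\text{ has squared norm}\lesssim n/\omega .
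\end{equation}

\subsection{The pilot estimator}

\begin{lemma}\label{lem:pilot}
W.h.p., $\rank(\widehat L)\le r$, $\norm{\widehat L-L}_{\max}=O(\omega^3\rho\sigma)$ and $|\widehat\sigma/\sigma-1|=O(\omega^3\rho)$.
\end{lemma}

\begin{proof}
We show by induction that w.h.p.\ $\rank(\widehat L_t)\le r$ and $\norm{\widehat L_t-L}_{\max}\le d_t$ for every $t$ with $A_t\ge\omega\sigma$. This holds at $t=0$, since $d_0\ge n^D$. Suppose it holds at such a $t$. Drop the index from $A_t,d_t,\tau_t$, and put $\Delta=L-\widehat L_t$ and $\delta=d\omega^{-1/2}$. Note that $d=o(A)$.

The function $u\mapsto\E[u+\sigma Z]_A$ vanishes at $0$. For $|u|\le d$ its derivative is $\Prob(|u+\sigma Z|<A)=1-O(\omega^{-1/2})$, by Markov's inequality for $|Z|^{1/2}$. Also $\epsilon A\le\delta$. So an unused entry of $[X-\widehat L_t]_A$ has conditional mean $\Delta_{ij}+O(\delta)$.

Let $E_a=V_a-L$, and condition on all folds preceding that of $V_a$. By \eqref{eq:fold}, the rows and columns of the mean of $E_a$ have norm $\lesssim\sqrt n\,\delta$. The centred entries of $E_a$ are independent and bounded by $2\omega A\le2\sqrt n\,\delta$. Hence w.h.p.
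\begin{equation}\label{eq:Ea}
\norm{E_a}\lesssim n\delta,\qquad \norm{E_ay}_\infty\lesssim\sqrt n\,\delta\norm y,\qquad \norm{E_a\tr x}_\infty\lesssim\sqrt n\,\delta\norm x
\end{equation}
for any polynomial number of vectors $x,y$ determined by the preceding folds.

In particular $\norm{E_1}\le\tau/2$. Therefore $\rank(Q)\le r$, $\norm Q\le1/\tau$ and $\norm{QL},\norm{LQ}\le2$. Substituting $L=V_1-E_1$ and using $\norm{V_1QV_1-V_1}\le\tau$ gives $\norm{LQL-L}\le3\tau$. Now
\[
\widehat L_{t+1}-L=(LQL-L)+E_2QL+LQE_3+E_2QE_3 .
\]
The first term equals $\Pi_1(LQL-L)\Pi_2$, so by \eqref{eq:incoh} its entries are at most $3\tau\mu/\sqrt{np}\lesssim d\omega^{-1/3}$ in absolute value. The columns of $QL=QL\Pi_2$ have norm at most $2\sqrt{\mu/p}$, so by \eqref{eq:Ea} the second term has entries $\lesssim\delta$. The third term is symmetric to the second. For the fourth, apply \eqref{eq:Ea} to the singular vectors of $Q$; its entries are $\lesssim rn\delta^2/\tau\lesssim\delta$. The total is at most $d/2=d_{t+1}$, which completes the induction.

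Next condition on the pilot folds and on the location of the scale fold, which w.h.p.\ has at least $np/(2\omega)$ cells. Let $F(x)=\Prob(|Z|\le x)$. Since $f$ is even and unimodal, for every $t$ and every cell of this fold,
\[
\Prob\big(|X_{ij}-(\widehat L_t)_{ij}|\le\sigma x\big)\le F(x)+\epsilon .
\]
For the index $t\le T$ with $\omega\sigma\le A_t<2\omega\sigma$, the same probability is at least $F(x-2\omega^3\rho)-\epsilon$. As $F'>0$, Hoeffding's inequality at $x=\med|Z|\pm3\omega^3\rho$ gives the bound on $\widehat\sigma$. The selected index then satisfies $\omega\sigma\le A_t\le5\omega\sigma$, and the remaining claims follow.
\end{proof}

\subsection{Reduction to a biased spiked model}

For a bounded function $\psi$ write $b_\psi=\kappa\norm\psi_\infty/\vartheta(\kappa)$. Let $\mathcal F$ be the $\sigma$-field generated by the locations and entries of the folds of Step 1, and let $\overline W$ be the corresponding conditional mean weight. Let $\mathcal G$ be generated by $\mathcal F$ and the locations of all folds.

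\begin{lemma}\label{lem:reduce}
There are $\mathcal F$-measurable matrices $M$ and $B^\circ$, not depending on $\psi$, such that the following hold w.h.p.
\begin{enumerate}[label=(\alph*)]
\item $\rank(M)=r$, $\norm M\le2\omega^8$ and $\norm{B^\circ}_F=O(\omega^{-2})$. If $r\ge1$, then
\[\lambda_r(M)\ge(1-o(1))\min\{\lambda_r(L)/(\sigma\lambda_*),\,\omega\}.\]
If $\widetilde L=\widehat L$, then $M=L/(\widehat\sigma\lambda_*)$.
\item Put $\beta^\psi_{ij}=\int\psi((x-\widehat L_{ij})/\widehat\sigma)\,dK_{ij}(x)$ and $B_\psi=B^\circ+\epsilon\overline W\circ\beta^\psi/\lambda_*$. Then $\norm{B_\psi}_F\le b_\psi+\omega^{-1/2}$.
\item For every fold of Steps 2 and 3, $\norm{\E[Y_\psi(W)\mid\mathcal G]-M-B_\psi}\le n^{-1/(2D)}$.
\item $Y_\psi(W_0)=M+B_\psi+\psi(Z')/\lambda_*+E$, where $\norm E\le\omega^{-1/3}$ and $Z'$ is a matrix of i.i.d.\ variables with density $f$, independent of $\mathcal G$.
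\end{enumerate}
\end{lemma}

\begin{proof}
Work on the event of Lemma~\ref{lem:pilot} and put $\Delta=L-\widehat L$.

(a) In this part, measure matrices in units of $\widehat\sigma\lambda_*$, so that $\norm\Delta_F=O(\omega^3)$. Use the singular bases of $\widehat L$, with the first block corresponding to its singular values above $\omega^8$. Then
\[
L=\begin{pmatrix}L_{11}&\Delta_{12}\\ \Delta_{21}&L_{22}\end{pmatrix},\qquad
\widetilde L+\Delta=\begin{pmatrix}L_{11}'&\Delta_{12}\\ \Delta_{21}&L_{22}\end{pmatrix},
\]
where all singular values of $L_{11}$ and $L'_{11}$ are at least $\omega^8/2$. Let $R=L_{22}-\Delta_{21}L_{11}^{-1}\Delta_{12}$. Obtain $M$ from $\widetilde L+\Delta$ by replacing $L_{22}$ with $R+\Delta_{21}(L_{11}')^{-1}\Delta_{12}$, and set $B^\circ=\widetilde L+\Delta-M$. If the first block is empty, this means $M=L$. The norm bounds follow. By block elimination, $L$ and $M$ are obtained from $\diag(L_{11},R)$ and $\diag(L_{11}',R)$ by multiplying on both sides by matrices of the form $I+O(\omega^{-5})$. This gives the claims on $\rank(M)$ and $\lambda_r(M)$.

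(b) We have $|\beta^\psi_{ij}|\le\norm\psi_\infty$, $\overline W_{ij}\le1/(1-\pi)$ and $\epsilon\sqrt{np}/\lambda_*=\kappa/\vartheta(\kappa)$.

(c) The function $\Psi(u,\nu)=\E\psi(u+\nu Z)$ satisfies $\Psi(0,\nu)=0$. By Assumption~\ref{ass:f}, for $\nu$ near $1$,
\[
\partial_u\Psi(u,\nu)=-\nu^{-2}\int\psi(x)f'\Big(\frac{x-u}\nu\Big)dx=1+O\big(\norm\psi_\infty(|u|+|\nu-1|)\big).
\]
Take $u_{ij}=\Delta_{ij}/\widehat\sigma$ and $\nu=\sigma/\widehat\sigma$, and let $\Gamma_{ij}=(1-\epsilon)\Psi(u_{ij},\nu)+\epsilon\beta^\psi_{ij}$. Then $\Gamma=\Delta/\widehat\sigma+\epsilon\beta^\psi+\Gamma'$ with $\norm{\Gamma'}_{\max}\lesssim\omega^6\rho^2$, and
\[
\lambda_*\big\{\E[Y_\psi(W)\mid\mathcal G]-M-B_\psi\big\}
=(W-\overline W)\circ\Gamma+(\overline W-\one\one\tr)\circ\frac\Delta{\widehat\sigma}+\overline W\circ\Gamma' .
\]
By Bernstein's inequality given $\mathcal F$, the first term has norm $\lesssim\omega^4\rho\sqrt n$. The last has norm $\lesssim\omega^6\rho^2n$. For the middle term, choose a basis of maximal volume among the columns of $\Delta$. By Cramer's rule, $\Delta=\sum_lx_ly_l\tr$ with at most $2r$ terms, $\norm{x_l}_\infty\le\norm\Delta_{\max}$ and $\norm{y_l}_\infty\le1$. Hence $\norm{J\circ\Delta}\le2r\norm\Delta_{\max}\norm J$ for every matrix $J$. The entries of $J=\overline W-\one\one\tr$ are independent, centred and bounded, so $\norm J\lesssim\sqrt n$, and the middle term has norm $\lesssim\omega^3\rho\sqrt n$. Dividing by $\lambda_*\asymp\rho n$ proves (c).

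(d) Realize $X_{ij}$ as $L_{ij}+\sigma Z_{ij}$, replaced by a draw from $K_{ij}$ with probability $\epsilon$. Let $Z'$ equal $Z$ on the main fold and an independent copy elsewhere. Given $\mathcal G$, the matrix
\[
W_0\circ\psi\big((X-\widehat L)/\widehat\sigma\big)-\psi(Z')
\]
has independent entries of size $\lesssim1$. On the main fold their second moments are
\[
\lesssim\omega^{-2}+\epsilon+\E\{\psi(u_{ij}+\nu Z)-\psi(Z)\}^2\lesssim\omega^{-1}.
\]
For a Lipschitz score the last step uses $\{\psi(x)-\psi(y)\}^2\lesssim|x-y|^{1/2}$. For the sign score, the two signs differ with probability $O(|u_{ij}|)$. Each row and column has $\lesssim n/\omega$ cells outside the main fold. By Bernstein's inequality, the centred matrix therefore has norm $\lesssim\sqrt{n/\omega}$. Since $\E\psi(Z)=0$, this and (c) prove (d).
\end{proof}

\subsection{Singular vectors above the noise edge}

Let $\Xi=\psi(Z')/\lambda_*$, and suppose that $\norm\psi_2/\vartheta(\kappa)\to\varsigma\in[0,\infty)$. The entries of $\Xi$ have variance $(\varsigma^2+o(1))/\sqrt{np}$. Put
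\[
\zeta_0=\varsigma(c^{1/4}+c^{-1/4}),\qquad
\zeta(h)=h^{-1}\big\{(h^2+\varsigma^2c^{1/2})(h^2+\varsigma^2c^{-1/2})\big\}^{1/2}\quad(h>\varsigma).
\]
The function $\zeta$ increases from $\zeta_0$ to $\infty$. We use two standard facts (\citealp[Chapters 3 and 5]{baisilverstein2010}; \citealp[Section 3.1]{benaych2012}). First, $\norm\Xi\to\zeta_0$ in probability. Second, at $z=\zeta(h)$ the quantities $n^{-1}\mathrm{tr}\,z(z^2-\Xi\Xi\tr)^{-1}$ and $p^{-1}\mathrm{tr}\,z(z^2-\Xi\tr\Xi)^{-1}$ converge in probability to constants whose product is $h^{-2}$.

The next lemma is a form of the BBP transition. We prove it because our deterministic part may have full rank and growing norm.

\begin{lemma}\label{lem:bbp}
Let $Y=H+\Xi+E$, where $H$ is deterministic, $\norm H_F\le\omega^9$, and $E$ is any random matrix with $\norm E\le\omega^{-1/3}$. Fix $h>\varsigma$.
\begin{enumerate}[label=(\alph*)]
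\item Let $\mathcal V\subset\mathbb R^n$ be a deterministic subspace of dimension $r\in[1,\mu]$, with projection $P$. Suppose that $\norm{(I-P)H}_F=O(1)$ and $\norm{H\tr x}\ge h\norm x$ on $\mathcal V$. Fix $z\in(\zeta_0,\zeta(h))$, and let $\widehat P$ project onto the left singular vectors of $Y$ with singular values above $z$. Then, for a constant $c_0>0$ and with probability tending to one,
\[
\rank(\widehat P)\le r+O(1),\qquad \norm{\widehat Px}^2\ge c_0\norm x^2/\mu\quad\text{for all }x\in\mathcal V .
\]
\item If $\norm H_F\le h$, then $\norm Y\le\zeta(h)+o_{\Prob}(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Dil(A)=\left(\begin{smallmatrix}0&A\\A\tr&0\end{smallmatrix}\right)$. Fix constants $z'>z''>\zeta_0$. By Talagrand's inequality, $\norm\Xi\le z''$ w.h.p. For $t\ge z'$ let
\[
G(t)=\big(t-\Dil(\Xi)\one\{\norm\Xi\le z''\}\big)^{-1}.
\]
The law of $\Xi$ is invariant under signed permutations of rows and columns, so $\E G(t)=\diag(g_1(t)I_n,\,g_2(t)I_p)$. The functions $g_1,g_2$ are continuous and decreasing. They and $\norm{G(t)}$ are of order $1/t$. Moreover $g_1g_2\to h_0^{-2}$ at any fixed point $t=\zeta(h_0)\ge z'$.

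For a unit vector $x$, on the event $\norm\Xi\le z''$,
\[
x\tr G(t)x=\max_{\norm w\le1/(z'-z'')}\big\{2x\tr w-t\norm w^2+w\tr\Dil(\Xi)w\big\}.
\]
The right side is a convex $O(1)$-Lipschitz function of $\Xi$, whose entries are $\lesssim n^{-1/2}$. Talagrand's inequality and polarization give, for deterministic $x,y$ and $t\ge z'$,
\begin{equation}\label{eq:iso}
|x\tr(G(t)-\E G(t))y|\le n^{-2/5}\norm x\norm y\quad\text{w.h.p.}
\end{equation}

(a) Since $\lambda_{r+j}(H)=O(j^{-1/2})$ and $z>\zeta_0$, Weyl's inequality gives the bound on $\rank(\widehat P)$. Choose $h'\in(\varsigma,h)$ and $z'$ with $z<z'<\zeta(h')$. Let $(h_j,u_j,v_j)$ be the singular triples of $H$ with $h_j\ge h'$. There are $O(\mu)$ of them. Let $P'$ project onto the span of these $u_j$.

Take a unit $x\in\mathcal V$, and put $\alpha=\norm{P'x}$ and $x'=x-P'x$. Then $\norm{Px'}\ge1-\alpha$ and $\norm{(I-P)x'}\le\alpha$, so
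\[
h'\ge\norm{H\tr x'}\ge h(1-\alpha)-O(\alpha).
\]
Thus $\norm{P'x}\ge c_1$ for a constant $c_1>0$.

For large $n$ and each $j$, there is $t_j>z'$ at which $h_j^2g_1g_2=1$, and $t_j\asymp h_j$. With all functions evaluated at $t_j$, put
\[
y_j=\big(u_j/g_1,\ v_j/\sqrt{g_1g_2}\big),\qquad \xi_j=Gy_j .
\]
Then $\norm{\xi_j}=O(1)$, the first block of $(\E G)y_j$ is $u_j$, and $\Dil(H)(\E G)y_j=y_j$. Consequently, w.h.p.,
\[
\big(t_j-\Dil(H+\Xi)\big)\xi_j=-\Dil(H)(G-\E G)y_j .
\]
Applying \eqref{eq:iso} to each row of $\Dil(H)$ bounds the norm of the right side by $O(n^{-2/5}\omega^{18})$. Hence $\norm{(t_j-\Dil(Y))\xi_j}=O(\omega^{-1/3})$. As $t_j-z\ge z'-z$, the vector $\xi_j$ lies within $O(\omega^{-1/3})$ of the spectral subspace of $\Dil(Y)$ above $z$. Its first block $\xi_j'$ therefore satisfies $\norm{(I-\widehat P)\xi_j'}=O(\omega^{-1/3})$. Applying \eqref{eq:iso} to an orthonormal basis of $\mathcal V$ also gives $\norm{P(\xi_j'-u_j)}\le n^{-1/3}$.

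For a unit $x\in\mathcal V$ let $\xi=\sum_j\langle u_j,x\rangle\xi_j'$. Uniformly in $x$,
\[
c_1^2-o(1)\le\langle\xi,x\rangle\le\norm\xi\norm{\widehat Px}+\norm{(I-\widehat P)\xi}\le O(\sqrt\mu)\norm{\widehat Px}+o(1),
\]
which proves (a).

(b) Keeping only the $l$ leading singular triples of $H$ changes it by at most $h/\sqrt l$ in norm. So we may assume that $H$ has bounded rank. Fix $t=z'>\zeta(h)$, put $\alpha=(g_2/g_1)^{1/4}$, and let $F$ have columns $\sqrt{h_j/2}\,(\alpha u_j,v_j/\alpha)$. Then $\Dil(H)\preceq FF\tr$. By \eqref{eq:iso},
\[
F\tr G(t)F=\diag(h_j\sqrt{g_1g_2})+o_{\Prob}(1),
\]
and this matrix has norm below $1$ with probability tending to one. Then $t-\Dil(\Xi)-FF\tr$ is positive definite, so $\norm{H+\Xi}<t$.
\end{proof}

\subsection{An inequality for singular subspaces}

The following lemma links the two scores. Its hypothesis $b<\lambda_r(M)/2$ corresponds exactly to the second branch of the threshold.

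\begin{lemma}\label{lem:half}
Let $M$ have rank $r\ge1$, and let $\norm B_F\le b<\lambda_r(M)/2$. Every unit vector $x$ in the span of the $r$ leading left singular vectors of $M+B$ satisfies
\[
\norm{(M+B/2)\tr x}\ge\lambda_r(M)-b/2 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\lambda_r(M)=1$ and $b<1/2$. Use the singular bases of $M+B$, with a leading $r\times r$ block. Then $M_{12}=-B_{12}$, $M_{21}=-B_{21}$ and $\lambda_r(M_{11}+B_{11})\ge1-b$. Put $a=\lambda_r(M_{11})$, so that $a\ge1-2b>0$. It suffices to prove $a-\norm{B_{11}}/2\ge1-b/2$. This is clear if $a\ge1$, so assume $a<1$.

Since $M$ has rank $r$ and $M_{11}$ is invertible,
\[
M=\begin{pmatrix}I\\M_{21}M_{11}^{-1}\end{pmatrix}M_{11}\begin{pmatrix}I&M_{11}^{-1}M_{12}\end{pmatrix}.
\]
Taking the $r$-th singular value,
\[
1\le a\Big(1+\frac{\norm{B_{21}}^2}{a^2}\Big)^{1/2}\Big(1+\frac{\norm{B_{12}}^2}{a^2}\Big)^{1/2}
\le a+\frac{\norm{B_{12}}^2+\norm{B_{21}}^2}{2a}.
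\]
The Frobenius bound on $B$ now yields
\begin{equation}\label{eq:B11}
\norm{B_{11}}^2\le b^2-2a(1-a).
\end{equation}
If $a<1/2$, then $\norm{B_{11}}\ge1-b-a>1/2-a>0$. This gives $\norm{B_{11}}^2>1/4-a(1-a)$ and contradicts \eqref{eq:B11}. So $a\ge1/2>b$. With $\delta=1-a$, inequality \eqref{eq:B11} gives $2\delta\le b^2/a\le b$. Moreover
\[
(b-2\delta)^2-(b^2-2a\delta)=2\delta(1-2b+\delta)\ge0 .
\]
Hence $\norm{B_{11}}\le b-2\delta$, which is the required inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

It is enough to consider an arbitrary sequence of models. Passing to a subsequence, assume that $\norm{\psi_H}_2/\vartheta(\kappa)\to\varsigma$. Use the subscripts $H$ and $S$ for $\psi_H$ and $\psi_S$. By \eqref{eq:explicit} and \eqref{eq:psiH},
\begin{equation}\label{eq:budget}
b_S\le1/2,\qquad \varsigma+b_H\le1+o(1).
\end{equation}
Work on the $\mathcal G$-measurable event on which Lemma~\ref{lem:reduce}(a)--(c) hold for both scores. Put $M_S=M+B_S$ and $M_H=M+B_H$.

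\medskip\noindent\emph{The validation statistic.}
Let $C=\widehat U\tr(M_SM_S\tr)^m\widehat U$. We claim that, with probability tending to one,
\begin{equation}\label{eq:C}
\norm{\widehat C-C}\le n^{-1/(3D)}=o(4^{-m}).
\end{equation}
Condition on $\mathcal G$ and on the entries of the main fold, so that $\widehat U$ is fixed. Denote the factors $Y_1,Y_2\tr,\dots,Y_{2m}\tr$ by $F_1,\dots,F_{2m}$, and their means by $\overline F_t$. The factors are independent, their entries are independent with variance $O(\omega^2/n)$, and $\norm{\overline F_t}\le\omega^9$. Thus $\E\norm{F_ty}^2\le\omega^{20}\norm y^2$ for every fixed $y$. For unit vectors $x,y$,
\[
x\tr(F_1\cdots F_{2m}-\overline F_1\cdots\overline F_{2m})y
=\sum_{t=1}^{2m}x\tr\overline F_1\cdots\overline F_{t-1}(F_t-\overline F_t)F_{t+1}\cdots F_{2m}y .
\]
Each summand is a bilinear form in $F_t-\overline F_t$ whose two vectors are independent of $F_t$. Its second moment is therefore $O(\omega^{40m+2}/n)=n^{-1+o(1)}$. Apply this to the $O(\mu^2)$ pairs of columns of $\widehat U$. By Lemma~\ref{lem:reduce}(c), replacing every $\overline F_t$ by $M_S$ or $M_S\tr$ costs a further $2m\omega^{18m}n^{-1/(2D)}$ at most. Markov's inequality gives \eqref{eq:C}.

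\medskip\noindent\emph{No overestimation.}
Since $M$ has rank $r$, we have $\lambda_{r+1}(M_S)\le\norm{B_S}\le1/2+\omega^{-1/2}$. Hence $\lambda_{r+1}(C)\le(1+o(1))4^{-m}$, and \eqref{eq:C} gives $\widehat r\le r$.

\medskip\noindent\emph{No underestimation.}
Now let $r\ge1$ and $\lambda_r(L)\ge(1+\eta-o(1))\sigma\lambda_*$, where the $o(1)$ allows for the initial increase of $\epsilon$. Then $\lambda_r(M)\ge1+\eta/2$ for large $n$. Let $\mathcal V$ be the span of the $r$ leading left singular vectors of $M_S$, with projection $P$.

On $(0,\infty)$ we have $0\le\psi_H\le\norm{\psi_H}_\infty$, while $\psi_S$ is a positive constant not exceeding $\norm{\psi_H}_\infty$. Therefore
\[
\norm{\psi_H-\psi_S/2}_\infty\le\norm{\psi_H}_\infty-\norm{\psi_S}_\infty/2 .
\]
The two bias matrices come from the same distributions $K_{ij}$, and $\beta^\psi$ is linear in $\psi$. It follows that $\norm{B_H-B_S/2}_F\le b_H-b_S/2+o(1)$. Apply Lemma~\ref{lem:half} with $B=B_S$ and $b=b_S+\omega^{-1/2}$. By \eqref{eq:budget}, every unit $x\in\mathcal V$ satisfies
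\[
\norm{M_H\tr x}\ge\norm{(M+B_S/2)\tr x}-\norm{B_H-B_S/2}\ge\lambda_r(M)-b_H-o(1)\ge\varsigma+\eta/3 .
\]
By the Eckart--Young theorem, $\norm{(I-P)M_H}_F\le\norm{B_S}_F+\norm{B_H-B_S}_F=O(1)$.

By Lemma~\ref{lem:reduce}(d), we may therefore apply Lemma~\ref{lem:bbp}(a) to $Y_{\psi_H}(W_0)$ conditionally on $\mathcal G$, with $h=\varsigma+\eta/3$. As $r+O(1)\le2\mu$, the range of $\widehat U$ contains that of $\widehat P$. So $\lambda_r(\widehat U\tr P\widehat U)\ge c_0/\mu$. Finally, $\lambda_r(M_S)\ge(1+\eta/2)/2$ for large $n$, and $(M_SM_S\tr)^m\succeq\lambda_r(M_S)^{2m}P$. Hence
\[
4^m\lambda_r(C)\ge c_0(1+\eta/2)^{2m}/\mu\to\infty ,
\]
and \eqref{eq:C} gives $\widehat r\ge r$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\sigma=1$. Under \eqref{eq:model}, a cell with $L_{ij}=t$ can have any density $q\ge(1-\epsilon)f(\cdot-t)$. By passing to subsequences, it suffices to treat two cases.

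\medskip\noindent\emph{Case 1: $\vartheta(\kappa)=\vartheta_2(\kappa)$ for all $n$.}
Let $t=\epsilon/f(0)$, so that $t\one\one\tr$ has singular value $\lambda_*$. The function $w=\max\{f,f(\cdot-t)\}$ has integral $1+\Prob(|Z|\le t/2)\le1+\epsilon\le1/(1-\epsilon)$. The density $w/\int w$ is thus allowed in every cell, both for $L=0$ and for $L=t\one\one\tr$. Any estimator errs with probability at least $1/2$ in one of these two models.

\medskip\noindent\emph{Case 2: $\vartheta(\kappa)=\vartheta_1(\kappa)$ for all $n$, and $\kappa\to\kappa_\infty\in[0,1]$.}
Put $t=(1-\eta)\vartheta_1(\kappa)/N$. We construct densities $q_0$ and $q_\pm$, allowed for $L_{ij}=0$ and $L_{ij}=\pm t$, of the form
\begin{equation}\label{eq:lf}
\frac{q_\pm}{q_0}=1+a\pm b,\qquad \int a^2q_0=O\Big(\frac1{np}\Big),\qquad \gamma:=\int b^2q_0=\frac{(1-\eta)^2+o(1)}{\sqrt{np}},
\end{equation}
where the functions $q_0$ and $a$ are even and $b$ is odd. By \eqref{eq:ratio} and the sub-Gaussianity of $\ell(Z)$,
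\begin{equation}\label{eq:expand}
f(\cdot\mp t)/f=1\pm t\ell+O(t^2)\quad\text{in }L^2(f).
\end{equation}
If $\kappa_\infty=0$, then $\vartheta_1(\kappa)\to\mathcal I^{-1/2}$, and $q_0=f$, $q_\pm=f(\cdot\mp t)$ satisfy \eqref{eq:lf}.

If $\kappa_\infty>0$, let $k=k(\kappa_\infty)$, $\chi=[\ell]_k$ and
\[
w=\max\Big\{f,\ \frac{f(\cdot-t)}{1+t\chi},\ \frac{f(\cdot+t)}{1-t\chi}\Big\},\qquad q_0=\frac w{\int w},\qquad q_\pm=(1\pm t\chi)q_0 .
\]
Since $w$ is even and $\chi$ is odd, $q_\pm$ are densities. By \eqref{eq:expand}, $w=f\,(1+t|\ell-\chi|)+O(t^2)$ in $L^1$. Using $e_k/s_k=\kappa_\infty$,
\[
\int w=1+te_k+O(t^2)=1+(1-\eta+o(1))\epsilon\le\frac1{1-\epsilon}.
\]
So all three densities are allowed. Also $\int\chi^2q_0\to s_k^2$, and \eqref{eq:lf} holds with $a=0$ and $b=t\chi$.

We finish with a second moment calculation, as in \citet{perry2018}. Under $\Prob_0$, let $L=0$ and let all cells have density $q_0$. Under $\Prob_1$, draw uniform sign vectors $u\in\{\pm1\}^n$ and $v\in\{\pm1\}^p$, let $L=tuv\tr$, and give cell $(i,j)$ the density $q_+$ or $q_-$ according to the sign of $u_iv_j$. Each such $L$ satisfies \eqref{eq:incoh} and has singular value $(1-\eta)\lambda_*$. With $(u',v')$ an independent copy of $(u,v)$, \eqref{eq:lf} gives
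\[
\E_0\Big(\frac{d\Prob_1}{d\Prob_0}\Big)^2
=\E\prod_{i,j}\Big(1+\int a^2q_0+\gamma u_iu_i'v_jv_j'\Big)
\le O(1)\,\E e^{\gamma\langle u,u'\rangle\langle v,v'\rangle}.
\]
Sums of independent signs are sub-Gaussian, so the last expectation is at most
\[
\E e^{n\gamma^2\langle v,v'\rangle^2/2}\le(1-np\gamma^2)^{-1/2}=O(1).
\]
By the Cauchy--Schwarz inequality, $\Prob_0(\widetilde r\ne0)\to0$ forces $\Prob_1(\widetilde r\ne0)\to0$. No estimator is consistent along the subsequence. \qed

\subsection{Proof of Theorem~\ref{thm:pen}}

Put $\varsigma=\norm\psi_2/\vartheta(\kappa)$, $b=b_\psi$, $\theta'=\theta/\vartheta(\kappa)$ and $Y=Y_\psi(W_0)$. We use Lemma~\ref{lem:reduce} and argue conditionally on $\mathcal G$.

If $\theta>\vartheta_\psi(\kappa)$, choose $\max\{b,\varsigma\}<h_1<h_2<\theta'-b$ and $z\in(\zeta(h_1),\zeta(h_2))$. Lemma~\ref{lem:bbp}(b) with $H=B_\psi$ gives $\lambda_{r+1}(Y)\le\norm{Y-M}<z$ with probability tending to one. If $r\ge1$, then $\lambda_r(M+B_\psi)\ge h_2$. Lemma~\ref{lem:bbp}(a), applied to the leading left singular space of $H=M+B_\psi$, gives $\lambda_r(Y)>z$.

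Now let $\theta<\vartheta_\psi(\kappa)$. Increasing $\theta$ only shrinks the class, so we may assume $0<\theta'-b<\max\{b,\varsigma\}$. Write $z=\zeta(h)$ with $h>\varsigma$, and take $\sigma=1$. Choose $x_*\ne0$ so that $b'=\kappa\psi(x_*)/\vartheta(\kappa)$ is as close to $b$ as needed below. Let $J=\one\one\tr/\sqrt{np}$. If every $K_{ij}$ is the point mass at $\pm x_*$, then $\norm{B_\psi\mp b'J}_F=o(1)$, by Lemma~\ref{lem:pilot}, \eqref{eq:fold} and the continuity of $\psi$ at $x_*$.

If $h<b$, take $L=0$, outliers at $x_*$, and $b'>h$. Lemma~\ref{lem:bbp}(a) with $\mathcal V$ spanned by $\one$ gives $\widehat r_{\psi,z}\ge1$. If $h\ge b$, take $L=\theta NJ$ and outliers at $-x_*$. Here $\widetilde L=\widehat L$ w.h.p., so $\norm{M+B_\psi}_F\to\theta'-b'<h$. Lemma~\ref{lem:bbp}(b), applied with a constant slightly below $h$, gives $\widehat r_{\psi,z}=0$. In either case the error probability tends to one. \qed

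\subsection{Proof of Corollary~\ref{cor:normal}}

Clearly $\vartheta_\psi\ge\vartheta$ for every score. The infimum of $\vartheta_\psi(\kappa)$ over all scores is attained. Indeed, a minimizing sequence is uniformly bounded, so it has a weak limit point in $L^2(\phi)$. This limit is a score, and both norms are weakly lower semicontinuous.

Suppose that $\vartheta_\psi(\kappa)=\vartheta(\kappa)$. If this value is $\vartheta_1(\kappa)$, then $\psi=\psi_\kappa$ almost everywhere and $\kappa k\le s_k$, where $k=k(\kappa)$. If it is $\vartheta_2(\kappa)$, then $\psi=\psi_S$ almost everywhere and $\kappa\ge1$. Conversely, $\kappa k\le s_k$ gives $\vartheta_{\psi_\kappa}=\vartheta_1$, and $\kappa\ge1$ gives $\vartheta_{\psi_S}=\vartheta_2$.

The condition $\kappa k\le s_k$ is equivalent to $s_k^2-ke_k\ge0$. This function of $k$ vanishes at $0$, tends to $1$ at infinity, and has derivative
\[
\Prob(|Z|>k)\big\{3k-\E(|Z|-k\mid|Z|>k)\big\}.
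\]
The conditional expectation is positive and, by log-concavity, nonincreasing. So the derivative changes sign once, from negative to positive. The function therefore has a single positive root $k_0$, and the condition is $k\ge k_0$. This is the same as $\kappa\le e_{k_0}/s_{k_0}=s_{k_0}/k_0=\kappa_0$. Since $s_k<k$, we have $\kappa_0<1$. \qed

\end{document}
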